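# Persistent Rates of Empirical Risk Minimization: A Triple-Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Xu (2024) proved that the universal rate of empirical risk minimization (ERM) on an infinite VC class is either $1/n$ or $\log(n)/n$. Their $\log(n)/n$ lower bound holds for infinitely many sample sizes, so it describes the peaks of a learning curve. We ask which lower bounds a single distribution can maintain at *all* large sample sizes. The answer has a gap followed by a continuum. If some learning curve of a class is not $O(1/n)$, then some learning curve of that class stays above $(1-o(1))\ln\ln\ln(n)/n$. This bound is optimal, including its constant. Every regular rate from $\ln\ln\ln(n)/n$ to $\ln(n)/n$ is the exact answer for some class of VC dimension two. Moreover, for every class and every regular rate from $1/n$ to $\ln(n)/n$, we give a combinatorial condition that is necessary and sufficient for the lower bound to be maintainable.

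## 1 Introduction

Universal learning (Bousquet et al., 2021) studies how the expected error of a learner decays when the distribution is fixed and the sample grows. For worst-case ERM in the realizable case, Hanneke and Xu (2024) found four possible rates: $e^{-n}$, $1/n$, $\log(n)/n$ and arbitrarily slow. The two middle rates are separated by a structure called an *infinite star-eluder sequence*.

Lower bounds in this theory need only hold along a subsequence. The distribution behind the $\log(n)/n$ bound is tuned to a sparse set of sample sizes, and the bound says little about the sizes in between. It leaves open whether ERM is suboptimal for every large dataset, or whether its error must keep returning to $O(1/n)$.

**Question 1.** *Given a concept class, which lower bounds on the error of ERM can one distribution maintain at all large sample sizes?*

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and $\mathcal Z:=\mathcal X\times\{0,1\}$. The *error set* of $h$ is $e(h):=\{(x,y):h(x)\ne y\}$, and $\mathrm{er}_P(h):=P(e(h))$. A distribution $P$ on $\mathcal Z$ is *realizable* if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$. The *version space* $V(T)$ consists of the $h\in\mathcal H$ that are correct on all examples in $T$. We make the usual measurability assumption: $\mathcal H$ is countable or, more generally, image-admissible Suslin.

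**Definition 1 (Persistent rates).** For realizable $P$ and $S_n\sim P^n$, let
$$L_P(n):=\mathbb E\Big[\sup_{h\in V(S_n)}\mathrm{er}_P(h)\Big].$$

- A rate $R$ is a *persistent lower bound* for $\mathcal H$ if $\liminf_n L_P(n)/R(n)>0$ for some realizable $P$.
- It is an *exact persistent rate* of $\mathcal H$ if, in addition, $\liminf_n L_P(n)/R(n)<\infty$ for every realizable $P$.

**Remark 1.** An ERM algorithm is specified separately for each $n$. One algorithm can therefore have expected error $(1-o(1))L_P(n)$, and none exceeds $L_P(n)$. For the rates considered below, replacing $\liminf$ by $\limsup$ gives the exact universal rates of Hanneke and Xu.

**Definition 2 (Regular function).** A function $g:[1,\infty)\to(0,\infty)$ is *regular* if it is nondecreasing and $g(x)/\ln x$ is nonincreasing for large $x$.

We study rates $g(n)/n$ with $g$ regular, and write $\ln_3x:=\ln\ln\ln x$. After modification on a bounded interval, the functions $1$, $\ln_3x$, $\ln\ln x$ and $(\ln x)^a$ with $0<a\le1$ are all regular.

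### 1.1 Basic examples

Let $\mathcal X$ be a disjoint union of finite layers $\mathcal X_1,\mathcal X_2,\dots$ with sizes $\mathbf s=(s_1,s_2,\dots)$. For $r\in\{1,2\}$, define
$$\mathcal H_r(\mathbf s):=\big\{\mathbb 1_{\{x\}\cup\mathcal X_{\ge k+r}}:\ k\ge1,\ x\in\mathcal X_k\big\}.$$
These classes have VC dimension at most two, since three points listed in order of their layers cannot be labelled $1,1,0$.

**Example 1 (Triple-logarithmic rate).** The class $\mathcal H_1(\mathbf s)$ with $s_k=k$ is Example 18 of Hanneke and Xu (2024). Its exact universal rate is $\ln(n)/n$. Nevertheless, every one of its learning curves drops to $O(\ln_3(n)/n)$ infinitely often.

**Example 2 (Intermediate rates).** For $r=2$, the growth of the layers determines the persistent rate, although it has no effect on the universal rate. Theorem 1 and Lemma 7 give the following table.

| $r$ | $s_k$ | Exact universal rate | Exact persistent rate |
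|---|---|---|---|
| 1 | $k$ | $\ln(n)/n$ | $\ln\ln\ln(n)/n$ |
| 2 | $k$ | $\ln(n)/n$ | $\ln\ln(n)/n$ |
| 2 | $2^k$ | $\ln(n)/n$ | $\sqrt{\ln n}/n$ |
| 2 | $2^{2^k}$ | $\ln(n)/n$ | $\ln(n)/n$ |

### 1.2 Main results

The sequences named below are defined in Section 2. A class without an infinite star-eluder sequence is known to have $L_P(n)=O(1/n)$ for every realizable $P$. The first theorem concerns all other classes.

**Theorem 1 (Triple-logarithmic gap).**

- *If $\mathcal H$ has an infinite star-eluder sequence, then some realizable $P$ satisfies*
$$\liminf_{n\to\infty}\frac{nL_P(n)}{\ln\ln\ln n}\ge1 .$$
- *The class of Example 1 has such a sequence, and each of its realizable distributions satisfies $nL_P(n)\le\ln\ln\ln n+5$ for infinitely many $n$.*

The second theorem answers Question 1 for all classes and all regular $g$. Its three cases are exhaustive.

**Theorem 2 (Characterization).** *Let $g$ be regular.*

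- *If $g$ is bounded, then $g(n)/n$ is a persistent lower bound for $\mathcal H$ if and only if $|\mathcal H|=\infty$.*
- *If $g$ is unbounded and $\liminf g(n)/\ln_3n<\infty$, then it is one if and only if $\mathcal H$ has an infinite star-eluder sequence.*
- *If $g(n)/\ln_3n\to\infty$, then it is one if and only if $\mathcal H$ has a $g$-linked sequence or $\mathrm{VC}(\mathcal H)=\infty$.*

**Theorem 3 (Possible exact rates).** *Let $g$ be regular. Some class has exact persistent rate $g(n)/n$ if and only if $g$ is bounded or $\liminf g(n)/\ln_3n>0$. The class can be taken to have VC dimension at most two.*

Appendix A gives a finite counterpart. A class of star-eluder dimension $s$ has the persistent lower bound $(1-o_s(1))\ln_3(s)/n$, again with the best possible constant.

### 1.3 Related works

**Uniform rates of ERM.** The $\log(n)/n$ upper bound for VC classes is classical (Blumer et al., 1989), and coupon-collector constructions show that the logarithm can be necessary (Auer and Ortner, 2007). Giné and Koltchinskii (2006) and Hanneke (2016) refined the bound using the region of disagreement. Hanneke (2016) also showed that the logarithm disappears exactly when the star number of Hanneke and Yang (2015) is finite. Our Lemmas 8 and 10 adapt the coupon-collector and localization techniques. Hanneke and Shaeiri (2026) give quantitative Ramsey theorems for stars and thresholds, the two patterns combined in our examples.

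**Universal learning.** Lower bounds under a fixed distribution were studied by Schuurmans (1997), Antos and Lugosi (1998) and Bousquet et al. (2021, 2023). The closest work is Hanneke and Xu (2024), extended to the agnostic case by Hanneke and Xu (2025). The classifications of Bousquet et al. and of Hanneke and Xu use lower bounds for infinitely many $n$. Some lower bounds for all $n$ are known. Arbitrarily slow ones hold for unrestricted classes (Devroye et al., 1996, Chapter 7). The $1/n$ construction of Hanneke and Xu also works for all $n$, so the first case of Theorem 2 is essentially theirs.

**Symmetry arguments.** Lemma 11 is a truncated leave-one-out bound in the tradition of Haussler et al. (1994). It is related to the support-constraint bounds of Campi and Garatti (2018). Lemma 12 combines the method of conditional probabilities with a variance bound for symmetric statistics that goes back to Hoeffding (1948).

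## 2 Technical overview

We write $B_{\le k}:=\bigcup_{j\le k}B_j$, and similarly for other ranges of indices.

**Definition 3 (Star sequence).** Pairwise disjoint, nonempty, finite *blocks* $B_1,B_2,\ldots\subseteq\mathcal Z$ form a *star sequence* if every $z\in B_k$ has a *witness* $h_z\in\mathcal H$ with $e(h_z)\cap B_{\le k}=\{z\}$. An *infinite star-eluder sequence* is a star sequence with $|B_k|=k$.

Deleting blocks or examples preserves the star sequence property. An infinite star-eluder sequence therefore yields star sequences with any prescribed block sizes. Every distribution on $\bigcup_kB_k$ is realizable, because a witness from $B_k$ has error at most $P(B_{\ge k})$.

**Definition 4 (Linked sequence).** A star sequence is *linked* if its witnesses can be chosen with $e(h_z)\cap B_{\le k+1}=\{z\}$ for all $k$ and $z\in B_k$. It is *$g$-linked* if, moreover, for some $c>0$ and all large $k$,
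$$\ln|B_k|\ge c\,g(|B_1|\cdots|B_k|).$$

Deleting a block can destroy linkage, so the sizes of linked blocks cannot be increased by passing to a subsequence.

We use three results of Hanneke and Xu (2024), stated in this notation.

- **(F1)** A finite class has exponentially decaying $L_P$. An infinite class has a star sequence with $|B_k|=1$ (their Example 1 and Lemma 8).
- **(F2)** Without an infinite star-eluder sequence, $L_P(n)=O(1/n)$ for every realizable $P$ (their Lemma 4).
- **(F3)** If $\mathrm{VC}(\mathcal H)=\infty$, there is a star sequence with $|B_k|=k$ in which $V(B_{<k})$ shatters the points of $B_k$ (their Lemma 9).

*Proof sketch of Theorems 1 and 2.* A block that receives $t$ samples on average can force error about $\ln(t)/n$. In an unlinked sequence, the first sample from a new block may eliminate all witnesses of the old block. The old block then survives with probability about $e^{-t}$, where $t$ refers to the new block. At such a transition, the best attainable value of $nL_P(n)$ is roughly
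$$\ln t+e^{-t}\ln n .$$
For $t\ge1$ this is smallest near $t=\ln\ln n$, where it is about $\ln_3n$. Linking the blocks removes the dip.

The harder direction extracts a linked sequence from an arbitrary distribution whose curve avoids these dips. We show that a typical sample then contains many examples that are the only mistake of some hypothesis on that sample. These provide linked blocks at each scale with probability tending to one. The failure probabilities need not be summable, so we use permutation symmetry to select one sample path that succeeds at all scales. Complete proofs of the lemmas are in Appendices B and C.

## 3 Persistent lower bounds

### 3.1 Linear rates

**Lemma 1.** *If $|\mathcal H|=\infty$, then some realizable $P$ has $L_P(n)\ge1/(16n)$ for all $n\ge1$.*

### 3.2 Triple-logarithmic rates

**Lemma 2 (Lower bound).** *Let $\mathcal H$ have an infinite star-eluder sequence. Let $g$ be regular with $\alpha:=\liminf g(n)/\ln_3n<\infty$. Then some realizable $P$ has $\liminf nL_P(n)/g(n)\ge1/\alpha$, where $1/0:=\infty$.*

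**Lemma 3 (Upper bound).** *Let $P$ be realizable for $\mathcal H_r(\mathbf s)$. Either $L_P$ decays exponentially, or all labels are almost surely $0$ and $T_k:=P(\mathcal X_{\ge k}\times\{0\})>0$ for all $k$. In the latter case let $n_k:=\lceil T_k^{-1}\ln\ln(1/T_k)\rceil$. Then for all large $k$,*
$$n_kL_P(n_k)\le\begin{cases}\ln_3n_k+5,&r=1,\\ 2\ln_3n_k+7+\min\{\ln s_{k-1},\ \ln(T_{k-1}/T_k)\},&r=2.\end{cases}$$

*Proof of Theorem 1.* The first claim is Lemma 2 with $g=\ln_3$. In Example 1, the blocks $\mathcal X_k\times\{0\}$ form an infinite star-eluder sequence. Lemma 3 gives the upper bound, since $n_k\to\infty$. ∎

### 3.3 Rates above the triple logarithm

**Lemma 4 (Linked sequences suffice).** *If $g$ is regular and unbounded and $\mathcal H$ has a $g$-linked sequence, then $g(n)/n$ is a persistent lower bound.*

**Lemma 5 (Infinite VC dimension suffices).** *If $\mathrm{VC}(\mathcal H)=\infty$, then $\ln(n)/n$ is a persistent lower bound.*

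**Lemma 6 (Linked sequences are necessary).** *Let $\mathrm{VC}(\mathcal H)<\infty$, and let $g$ be regular with $g(n)/\ln_3n\to\infty$. If $g(n)/n$ is a persistent lower bound, then $\mathcal H$ has a $g$-linked sequence.*

*Proof of Theorem 2.* The first case follows from Lemma 1 and (F1), and the second from Lemma 2 and (F2). In the third case, Lemmas 4 and 5 give sufficiency because $g(n)=O(\ln n)$. Lemma 6 gives necessity. ∎

**Remark 2.** For a VC class, $\ln(n)/n$ is a persistent lower bound if and only if there is a linked sequence with $|B_k|\ge\exp(\gamma^k)$ for some $\gamma>1$ and all large $k$. Indeed, Definition 4 with $g=\ln$ forces $\sum_{j\le k}\ln|B_j|$, and hence $\ln|B_k|$, to grow geometrically. Conversely, such blocks can be shrunk to size $\lceil\exp(\gamma^k)\rceil$.

## 4 Exact persistent rates

**Lemma 7.** *Let $g$ be regular with $\liminf g(n)/\ln_3n>0$, and put $N_k:=s_1\cdots s_k$. Suppose that for some $c,C>0$ and all large $k$,*
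$$c\,g(N_k)\le\ln s_k\le C\,g(N_{k-1}).$$
*Then $\mathcal H_2(\mathbf s)$ has exact persistent rate $g(n)/n$.*

Here and below we use that, for regular $g$ and all large $x\le y$,
$$g(y)\le g(x)\frac{\ln y}{\ln x}=g(x)+\frac{g(x)}{\ln x}\ln\frac yx.\tag{1}$$

*Proof of Theorem 3.* For bounded $g$, take thresholds on $\mathbb N$ and apply Lemma 1 and (F2).

If $\liminf g/\ln_3>0$, set $N_0:=1$ and $s_k:=\lceil e^{g(N_{k-1})}\rceil$. For some $A$ and all large $k$ we have $N_k\le N_{k-1}^A$. Thus $g(N_k)\le Ag(N_{k-1})$ by (1), and Lemma 7 applies.

Finally, let $g$ be unbounded with $\liminf g/\ln_3=0$. If $g(n)/n$ is a persistent lower bound for $\mathcal H$, then $\mathcal H$ has an infinite star-eluder sequence by (F2). Lemma 2 gives a $P$ with $nL_P(n)/g(n)\to\infty$, so the rate is not exact. ∎

**Remark 3.** VC dimension two is necessary for the intermediate rates. Suppose that $\mathrm{VC}(\mathcal H)=1$ and that $\mathcal H$ has an infinite star-eluder sequence. Take a star sequence with $|B_k|=2^{2^k}$. A witness from $B_k$ errs on at most one example of $B_{k+1}$. Otherwise it would shatter two points together with two witnesses from $B_{k+1}$ and one from $B_{k+2}$. Deleting these at most $|B_k|$ examples from each $B_{k+1}$ leaves a linked sequence as in Remark 2.

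## 5 Conclusion and Future Directions

The classes with universal rate $\log(n)/n$ have a continuum of persistent rates, and the smallest is $\ln\ln\ln(n)/n$. Above this threshold, the persistent lower bounds of a VC class are determined by the growth of its linked sequences. Theorem 2 identifies all regular persistent lower bounds of a class, but it does not assert that one of them is exact. It remains to decide which classes have an exact persistent rate, and to find the leading constants above the threshold.

## A Fine-grained analysis

The *star-eluder dimension* $\mathrm{SE}(\mathcal H)$ is the supremum of those $s$ for which there is a star sequence with all blocks of size $s$. When it is finite, Hanneke and Xu (2024, Lemma 11) obtain a lower bound of order $\log(\mathrm{SE}(\mathcal H))/n$ for infinitely many $n$. The persistent version has two more logarithms.

**Theorem 4.** *If $\mathrm{SE}(\mathcal H)\ge s$, then some realizable $P$ satisfies*
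$$\liminf_n nL_P(n)\ge(1-o(1))\ln_3s,$$
*where $o(1)$ depends only on $s$ and vanishes as $s\to\infty$. For every large $s$, the class $\mathcal H_1(s,s,\dots)$ has star-eluder dimension $s$, and all its realizable distributions satisfy $\liminf_n nL_P(n)\le\ln_3s+C$ for an absolute constant $C$.*

## B Proofs

Let $w_i:=c_0/(i\ln^2(i+1))$, with $c_0$ chosen so that $\sum_{i\ge1}w_i=1$. A block has *weight* $\pi$ if its $i$-th example has probability $\pi w_i$. In every construction, unassigned mass is placed on one example of a block preceding all the blocks in use. We often use $1-u\ge e^{-3u/2}$ for $0\le u\le1/2$.

### B.1 Omitted proofs in Section 3

*Proof of Lemma 1.* Take singleton blocks from (F1) and let $P(B_k)=2^{-k}$. Given $n$, choose $k$ with $2n\le2^{k-1}<4n$. The sample misses $B_{\ge k}$ with probability at least $1/2$. On that event the witness from $B_k$ is consistent and has error at least $2^{-k}>1/(8n)$. ∎

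*Proof of Lemma 2.* Choose integers $m_k$ with $m_1$ large, $m_{k+1}\ge m_k^2$, and $\alpha_k:=g(m_k)/\ln_3m_k\to\alpha$. Set
$$\lambda_k:=\tfrac14\ln\ln m_k,\qquad\pi_k:=\lambda_k/m_k .$$
Then $\lambda_k\ge1$, $\pi_1\le1/2$ and $\pi_{k+1}\le\pi_k/2$. Take a star sequence $B_0,B_1,\dots$ with $|B_k|\ge m_{k+1}$, and give $B_k$ weight $\pi_k$ for $k\ge1$.

Fix $\varepsilon\in(0,1/2)$, let $k$ be large, and let $m_k\le n<m_{k+1}$. We have $\lambda_k\le n\pi_k\le|B_k|$, and $U:=B_{>k}$ has mass at most $2\pi_{k+1}$. Lemma 8 gives
$$nL_P(n)\ge(1-\varepsilon)^2(1-2\pi_{k+1})^n\ln(n\pi_k).\tag{2}$$

Suppose first that $n\pi_{k+1}\le\varepsilon$. Then $(1-2\pi_{k+1})^n\ge1-2\varepsilon$, and
$$\ln(n\pi_k)=\ln_3m_k+\ln(n/m_k)-\ln4 .$$
By (1), $g(n)\le\alpha_k\big(\ln_3m_k+\ln(n/m_k)\big)$. For large $k$ it follows that
$$nL_P(n)\ge(1-\varepsilon)^3(1-2\varepsilon)\,g(n)/\alpha_k.$$

Suppose instead that $n\pi_{k+1}>\varepsilon$. Then
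$$n\pi_k\ge n/m_k\ge\varepsilon\sqrt{m_{k+1}}/\lambda_{k+1}\ge m_{k+1}^{1/3}.$$
Also $(1-2\pi_{k+1})^n\ge e^{-3\lambda_{k+1}}=(\ln m_{k+1})^{-3/4}$. For large $k$, (2) gives
$$nL_P(n)\ge\tfrac1{12}(\ln m_{k+1})^{1/4}\ge\ln_3m_{k+1}\ge g(n)/\alpha_{k+1}.$$

The distribution does not depend on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ finishes the proof. ∎

*Proof of Lemma 3.* If $P$ has an atom $(x,1)$, then only finitely many hypotheses are correct on it. A union bound over these hypotheses and the event of missing the atom shows that $L_P$ decays exponentially. The same conclusion holds if $P$ has finite support. We may therefore assume that all labels are $0$ and all $T_k$ are positive, and we identify $P$ with its marginal.

Let $Y$ be the largest mass of a tail $\mathcal X_{\ge j}$ missed by $S_n$. If $Y>u>0$, then the smallest tail of mass exceeding $u$ is missed. Hence $\mathbb P(Y>u)\le(1-u)^n$ and $\mathbb EY\le1/n$. Let $M(A)$ be the largest mass of an unsampled point of $A$, or $0$ if there is none.

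The hypothesis indexed by $x\in\mathcal X_j$ has error $P(x)+T_{j+r}$. If it is consistent, then $x$ is unsampled and $T_{j+r}\le Y$. Let $G$ be the event that the sample misses $\mathcal X_{\ge k}$. Outside $G$, consistency also forces $j\ge k-r+1$. Consequently,
$$\sup_{h\in V(S_n)}\mathrm{er}_P(h)\le Y+M(\mathcal X_{\ge k})+\mathbb 1_G\,M(\mathcal X_{<k})+\mathbb 1_{\{r=2\}}M(\mathcal X_{k-1}).\tag{3}$$

Given $G$, the sample is i.i.d. from $P(\cdot\mid\mathcal X_{<k})$, whose point masses on $\mathcal X_{<k}$ dominate those of $P$. Also $\mathbb P(G)\le e^{-nT_k}$. If $nT_k\ge1$, Lemma 9 bounds $n$ times the expectation of the first three terms of (3) by
$$1+\big(2+\ln(nT_k)\big)+e^{-nT_k}(2+\ln n).$$
At $n=n_k$ we have $\ln(nT_k)\le\ln_3n+o(1)$. The last term is at most $(2+\ln n)/\ln(1/T_k)=1+o(1)$. The total is at most $\ln_3n+4+o(1)$, which proves the case $r=1$.

For $r=2$, Lemma 9 bounds the additional contribution by
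$$2+\ln\min\{s_{k-1},nT_{k-1}\}\le2+\ln(nT_k)+\min\{\ln s_{k-1},\ln(T_{k-1}/T_k)\}.\qquad∎$$

*Proof of Lemma 4.* Write $s_k:=|B_k|$ and $N_k:=s_1\cdots s_k$. The inequality $\ln s_k\ge cg(N_k)$ gives first $N_k\to\infty$ and then $s_k\to\infty$. For $k\ge k_0$, give $B_k$ weight $\pi_k:=N_{k-1}^{-1/2}$. Here $k_0\ge2$ is large enough that $\pi_{k_0}\le1/2$ and $\pi_{k+1}\le\pi_k/2$.

Choose $0<a\le c/4$ such that $\lambda:=e^{ag(n)}\le\sqrt n$ for large $n$. For each large $n$, let $k$ satisfy $n\pi_{k+1}<\lambda\le n\pi_k$. This index tends to infinity with $n$. Since $n\pi_{k+1}<\sqrt n$, we have $n<N_k$, and therefore $s_k,s_{k+1}\ge e^{cg(n)}\ge\lambda^4$. With $U:=B_{\ge k+2}$, it follows that
$$\lambda\le n\pi_k<\lambda\sqrt{s_k}\le s_k,\qquad nP(U)\le\frac{2n\pi_{k+1}}{\sqrt{s_{k+1}}}\le\frac2\lambda .$$
Linkage allows us to apply Lemma 8 with this $U$ and $\varepsilon=1/2$. It gives $nL_P(n)\ge\frac14(1-2/\lambda)\,a\,g(n)$, and $\lambda\to\infty$. ∎

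*Proof of Lemma 5.* Let $\pi_k:=\exp(-2^k)$. Delete blocks from the sequence in (F3) to obtain $B_0,B_1,\dots$ with $|B_k|\ge2\pi_k^{-4}$. For $k\ge1$, spread mass $\pi_k$ uniformly on $B_k$.

For large $n$, choose $k$ with $n\pi_k^2<\frac18\ln n\le n\pi_k$. Then $n\le\pi_k^{-4}$, so at least half of $B_k$ is unsampled. If the sample misses $B_{>k}$, which has mass at most $2\pi_k^2$, then some consistent hypothesis errs on all unsampled examples of $B_k$. Thus
$$nL_P(n)\ge\tfrac12\,n\pi_k\exp(-3n\pi_k^2).$$
If $n\pi_k^2\le1$, this is at least $e^{-3}\ln(n)/16$. Otherwise $n\pi_k>\sqrt n$, and it is at least $n^{1/8}/2$. ∎

*Proof of Lemma 6.* Let $P$ satisfy $nL_P(n)\ge cg(n)$ for all large $n$. We use the quantities $\Delta_n$ and $E_n$ defined in Appendix C. Put $d:=\max\{1,\mathrm{VC}(\mathcal H)\}$ and $b:=c/(4C_0d)$, with $C_0$ from Lemma 10.

**Step 1: $\Delta_n$ is large with probability tending to one.** Set
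$$\delta:=e^{bg(n)}/n,\qquad p_n:=\mathbb P(\Delta_n>\delta),\qquad j:=\lceil(\ln\ln n)^2\rceil.$$
Adding examples can only decrease $\Delta$. Splitting a sample into $j$ independent parts therefore gives $\mathbb P(\Delta_{jn}>\delta)\le p_n^j$. Apply Lemma 10 at sample size $2jn$. For large $n$,
$$2bg(n)\le\mathbb E\ln(1+jn\Delta_{jn})\le\ln(1+je^{bg(n)})+p_n^j\ln(1+jn)\le bg(n)+\ln(2j)+2p_n^j\ln n .$$
Since $\ln(2j)=2\ln_3n+O(1)$, the assumption on $g$ gives $bg(n)-\ln(2j)\to\infty$. Hence $p_n^j\ge1/\ln n$ for large $n$, and so $p_n\ge\exp(-1/\ln\ln n)\to1$.

**Step 2: many indices are essential.** Apply Lemma 11 with $s=e^{bg(n)/2}$. It gives
$$\mathbb P(|E_n|\le s)\le1-p_n+(s+1)e^{-bg(n)}\longrightarrow0 .$$
Fix $0<a\le b/6$ with $ag(n)\le\ln n$ for large $n$. Then
$$\mathbb P\big(|E_n|\le e^{3ag(n)}\big)\longrightarrow0.\tag{4}$$

**Step 3: one sample path works at every scale.** Let $n_0:=0$, let $n_1$ be large, and for $k\ge1$ define
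$$r_k:=\lfloor e^{ag(n_k)}\rfloor,\qquad n_{k+1}:=r_kn_k,\qquad I_k:=\{n_{k-1}+1,\dots,n_k\}.$$
Let $F_k$ be the event $|E_{n_{k+1}}\cap I_k|<r_k$. It depends only on the first $n_{k+1}$ examples and is invariant under permutations of the first $n_{k-1}$.

By exchangeability, $E_{n_{k+1}}$ is uniformly distributed given its size. If that size is at least $r_k^3$, then $|E_{n_{k+1}}\cap I_k|$ is hypergeometric with mean $\mu\ge r_k^2/2\ge2r_k$ and variance at most $\mu$. By Chebyshev's inequality, $F_k$ then has conditional probability at most $4/\mu\le2/r_k$.

In view of (4), a large enough $n_1$ ensures $r_k\ge2^{26}$ and $\mathbb P(F_k)\le2^{-11}$ for all $k\ge1$. Lemma 12 supplies a sequence $z_1,z_2,\dots$ lying in no $F_k$.

**Step 4: the blocks.** On this sequence, choose $r_k$ indices in $E_{n_{k+1}}\cap I_k$, and let $B_k$ be the set of their examples. For each chosen index $i\in I_k$, some hypothesis errs at position $i$ and at no other position up to $n_{k+1}$. In particular, $z_i$ differs from all earlier examples, so the blocks are disjoint and $|B_k|=r_k$. The positions up to $n_{k+1}$ include all of $B_{\le k+1}$, so the sequence is linked. Finally, $r_k\le n_k$, and (1) gives
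$$g(|B_1|\cdots|B_k|)\le g(n_{k+1})\le g(n_k^2)\le2g(n_k)\le(4/a)\ln|B_k|.\qquad∎$$

### B.2 Omitted proof in Section 4

*Proof of Lemma 7.* The blocks $\mathcal X_k\times\{0\}$ form a $g$-linked sequence, so Lemma 4 gives the lower bound.

For the upper bound, we may assume the second case of Lemma 3. Put $a_k:=1/T_k$, so that $a_k\to\infty$ and $a_k\le n_k$ for large $k$. Since $\ln_3n=O(g(n))$, it suffices to find $C'$ such that
$$\min\{\ln s_{k-1},\ \ln(a_k/a_{k-1})\}\le C'g(a_k)\quad\text{for infinitely many }k.\tag{5}$$

The function $\Phi(x):=xe^{Cg(x)}$ is increasing, and $N_k\le\Phi(N_{k-1})$ for large $k$. For some $A\ge1$ and all large $x$ we have $\Phi(x)\le x^A$. By (1), $\Phi(\Phi(x))\le xe^{C'g(x)}$ with $C':=C(1+A)$.

If (5) fails for this $C'$, then $a_k\ge\Phi(\Phi(a_{k-1}))$ for all large $k$. Choose large $k_0,k_1$ with $a_{k_1}\ge N_{k_0}$. Induction gives $a_{k_1+i}\ge N_{k_0+2i}$ for all $i\ge0$. Thus $a_k\ge N_k$ for large $k$, and then $\ln s_{k-1}\le Cg(a_k)$. This implies (5), a contradiction. ∎

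### B.3 Omitted proof in Appendix A

*Proof of Theorem 4.* For the lower bound, fix $\varepsilon\in(0,1/2)$ and let $s$ be large. Take a star sequence $B_0,B_1,\dots$ with blocks of size $s$, and give $B_k$ weight $\pi_k:=s^{-k/2}$ for $k\ge1$. Let $\lambda:=\frac14\ln\ln s$. For large $n$, choose $k$ with $n\pi_{k+1}<\lambda\le n\pi_k$. Then $n\pi_k<\lambda\sqrt s\le s$, so Lemma 8 gives (2).

If $n\pi_{k+1}\le\varepsilon$, the right side of (2) is at least $(1-\varepsilon)^2(1-2\varepsilon)(\ln_3s-\ln4)$. Otherwise it is at least $\frac14(\ln s)^{-3/4}\ln(\varepsilon\sqrt s)$, which exceeds $\ln_3s$ for large $s$. This proves the first claim.

Now consider $\mathcal H_1(s,s,\dots)$. A star sequence cannot contain an example labelled $1$, because only finitely many hypotheses are correct on it. Among examples labelled $0$, a hypothesis that errs in one layer errs on all later layers. So every block lies within a single layer, and $\mathrm{SE}=s$.

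The same observation gives $|E_n|\le s$ under every distribution $P'$ with all labels $0$. Lemma 11 then gives $n\mathbb E\Delta_n\le s+1$. By Lemma 10, Jensen's inequality and the monotonicity of $L_{P'}$, we obtain $nL_{P'}(n)\le C_1\ln s$ for all $n$, with $C_1$ absolute.

Let $P$ be in the second case of Lemma 3, and let $t:=nT_k\ge1$. Outside the event $G$, use (3). On $G$, the sample is i.i.d. from $P':=P(\cdot\mid\mathcal X_{<k})$, and $\mathrm{er}_P\le T_k+\mathrm{er}_{P'}$. Therefore
$$nL_P(n)\le3+\ln t+e^{-t}(t+C_1\ln s).$$
Take $n=\lceil T_k^{-1}\ln\ln s\rceil$ and let $k\to\infty$. Then $t\to\ln\ln s$, so $\liminf_n nL_P(n)\le\ln_3s+4+C_1$. ∎

## C Technical lemmas

**Lemma 8 (One block).** *For every $\varepsilon\in(0,1/2]$ there is $\tau_\varepsilon$ with the following property. Let $B$ have weight $\pi\le1$, and let $U$ be disjoint from $B$ with $P(U)\le\varepsilon/4$. Suppose that for each $z\in B$, some $h_z\in\mathcal H$ errs at $z$ and is almost surely correct outside $U\cup\{z\}$. If $\tau_\varepsilon\le n\pi\le|B|$, then*
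$$nL_P(n)\ge(1-\varepsilon)^2(1-P(U))^n\ln(n\pi).$$

*Proof.* Put $t:=n\pi$ and
$$I:=\{i:(1-\varepsilon)\ln t\le tw_i\le(1-\varepsilon/2)\ln t\}.$$
For large $t$, all $i\in I$ satisfy $i\le t\le|B|$. Membership in $I$ means that $i\ln^2(i+1)$ lies in a certain interval of length at least $c_0\varepsilon t/(2\ln t)$. The increments of this sequence for $i\le t$ are $O(\ln^2t)$, so $|I|\ge t^{1-o(1)}$.

Condition on the sample missing $U$, an event of probability $(1-P(U))^n$. The example indexed by $i\in I$ then has conditional mass
$$q_i\le\frac{(1-\varepsilon/2)\ln t}{(1-\varepsilon/4)n}\le\frac{(1-\varepsilon/4)\ln t}{n}.$$
Since $n\ge t$, it is unsampled with probability $(1-q_i)^n\ge e^{-nq_i/(1-q_i)}\ge t^{-1+\varepsilon/8}$ for large $t$. The number $K$ of unsampled indices in $I$ therefore has $\mathbb EK\ge1/\varepsilon$ once $t\ge\tau_\varepsilon$.

The inequality $1-q_i-q_j\le(1-q_i)(1-q_j)$ shows that $\mathrm{Var}\,K\le\mathbb EK$. Hence $\mathbb P(K=0)\le\varepsilon$. When $K>0$, some $h_z$ is consistent and has error at least $(1-\varepsilon)\ln(t)/n$. ∎

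**Lemma 9 (Largest unsampled atom).** *Let $A$ be a countable set with at most $K$ points of mass at least $1/n$, where $K\ge1$. The largest mass $M(A)$ of an unsampled point of $A$ satisfies $n\,\mathbb EM(A)\le2+\ln K$.*

*Proof.* A union bound gives $\mathbb P(nM(A)>u)\le Ke^{-u}$ for $u\ge1$. Integrate this over $u\ge1+\ln K$, and bound the probability by $1$ elsewhere. ∎

For $S_n=(z_1,\dots,z_n)$, define
$$D_n:=\bigcup_{h\in V(S_n)}e(h),\qquad\Delta_n:=P(D_n).$$
Call an index $i\le n$ *essential* if some $h\in\mathcal H$ errs at position $i$ and at no other position of $S_n$. Let $E_n$ be the set of essential indices.

**Lemma 10 (Localization).** *There is an absolute constant $C_0$ such that, if $d\ge\max\{1,\mathrm{VC}(\mathcal H)\}$, then*
$$nL_P(2n)\le C_0d\;\mathbb E\ln(1+n\Delta_n).$$

*Proof.* The error sets have VC dimension at most $d$. We use the $\varepsilon$-net theorem in its integrated form (Haussler and Welzl, 1987; Blumer et al., 1989). For any distribution $Q$ on $\mathcal Z$, any $m\ge0$ and $S\sim Q^m$, it states that
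$$\mathbb E\sup_{h\in V(S)}Q(e(h))\le C_0d\,\frac{\ln(m+2)}{m+1},$$
where $\sup\emptyset:=0$.

Condition on the first $n$ examples, and write $\delta:=\Delta_n$. Every $h\in V(S_{2n})$ has $e(h)\subseteq D_n$, so we may assume $\delta>0$. Of the next $n$ examples, $N\sim\mathrm{Bin}(n,\delta)$ fall in $D_n$, and these are i.i.d. from $Q:=P(\cdot\mid D_n)$. Let $N'\sim\mathrm{Bin}(n+1,\delta)$. The conditional expected worst error is at most
$$C_0d\,\delta\;\mathbb E\frac{\ln(N+2)}{N+1}=\frac{C_0d}{n+1}\,\mathbb E\ln(1+N')\le C_0d\,\frac{\ln(1+(n+1)\delta)}{n+1}\le C_0d\,\frac{\ln(1+n\delta)}n .$$
The equality uses $\delta\,\mathbb P(N=m)/(m+1)=\mathbb P(N'=m+1)/(n+1)$. Both inequalities use concavity of the logarithm. ∎

**Lemma 11 (Essential indices).** *For every $s\ge0$,*
$$\mathbb E\big[\Delta_n\mathbb 1\{|E_n|\le s\}\big]\le\frac{s+1}{n+1}.$$

*Proof.* We have $z_{n+1}\in D_n$ if and only if $n+1\in E_{n+1}$. Also $E_{n+1}\subseteq E_n\cup\{n+1\}$. The left side is therefore at most $\mathbb P(n+1\in E_{n+1},\ |E_{n+1}|\le s+1)$. By exchangeability, this equals $\mathbb E[\,|E_{n+1}|\,\mathbb 1\{|E_{n+1}|\le s+1\}]/(n+1)$. ∎

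**Lemma 12 (Avoiding symmetric events).** *Let $z_1,z_2,\dots$ be i.i.d. Let $0=n_0<n_1<\cdots$ be integers such that $n_{k+1}/n_k$ is an integer at least $2^{26}$ for every $k\ge1$. For $k\ge1$, let $F_k$ be an event that depends only on the first $n_{k+1}$ coordinates, is invariant under permutations of the first $n_{k-1}$, and has probability at most $2^{-11}$. Then some sequence belongs to no $F_k$.*

*Proof.* We fix the coordinates in stages. Suppose that the first $n_j$ are fixed. Let $f_{k,j}$ be the probability of $F_k$ when the remaining coordinates are drawn at random. Now draw coordinates $n_j+1,\dots,n_{j+1}$, so that $f_{k,j+1}$ is a random variable with mean $f_{k,j}$. Events with $k<j$ are already decided.

For $k\in\{j,j+1,j+2\}$ with $k\ge1$, Markov's inequality gives $\mathbb P(f_{k,j+1}>8f_{k,j})\le1/8$.

Next let $k=j+2+\ell$ with $\ell\ge1$. The positions $n_j+1,\dots,n_{k-1}$ contain $q:=n_{k-1}/n_{j+1}\ge2^{26\ell}$ disjoint groups of size $n_{j+1}-n_j$, the first being the group just drawn. Let $\xi_i$ be the conditional probability of $F_k$ given group $i$, minus $f_{k,j}$. The $\xi_i$ are independent and centered. By symmetry they have a common variance $\sigma^2$, and $\mathbb E[\mathbb 1_{F_k}\xi_i]=\sigma^2$. The Cauchy–Schwarz inequality gives
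$$q\sigma^2=\mathbb E\Big[\mathbb 1_{F_k}\sum_i\xi_i\Big]\le\sqrt{q\sigma^2},$$
so $\sigma^2\le1/q$. By Chebyshev's inequality,
$$\mathbb P\big(f_{k,j+1}>f_{k,j}+2^{-11-\ell}\big)\le2^{22-24\ell}.$$

All these exceptional probabilities sum to at most $3/8+\sum_{\ell\ge1}2^{22-24\ell}<1$. We can therefore fix the new coordinates so that no exception occurs, and continue to the next stage.

For a given $k$, the conditional probability starts at no more than $2^{-11}$. It increases by at most $2^{-11}$ in total during the stages $j\le k-3$. It is multiplied by at most $8^3$ during the stages $k-2\le j\le k$. Thus $f_{k,k+1}\le8^3\cdot2^{-10}=1/2$. The first $n_{k+1}$ coordinates decide $F_k$, so $f_{k,k+1}\in\{0,1\}$. It must be $0$, and the constructed sequence avoids $F_k$. ∎
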